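# Which Nonconvex and Smooth Losses Tolerate Massart Noise in Large Margin Classification?

Claude

*Autonomous unpublished manuscript*

**This letter asks which losses allow a support vector machine trained by local search to tolerate label noise. The clean classes are separated with margin $\gamma$, each label is flipped with an input-dependent probability of at most $\eta<1/2$ (Massart noise), and the input distribution is otherwise arbitrary. We consider smooth nonincreasing margin losses with a squared norm penalty. We first give a bounded analytic loss for which gradient descent from the origin attains error $\eta+\varepsilon$ with polynomially many samples and iterations. For a fixed loss satisfying a mild shape assumption, we then show that descent from the origin is governed by two conditions: $\eta$ must lie below an explicit critical rate, and the loss must grow slowly. Except possibly at the critical rate, violating either condition lets gradient descent misclassify almost all inputs on some problem with small margin. Finally, we prove that the loss is essentially unique when the starting point is arbitrary. If all local minimizers of the penalized risk have error bounded away from one on all such problems, the loss must be logarithmic on both sides of the origin, up to an explicit factor, over a range of scales of ratio $\Omega(1/\gamma)$. The factor tends to one as the error bound approaches $\eta$.**

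## 1 Introduction and Motivation

A mislabeled instance far from the decision boundary can dominate a convex loss. The usual remedy is a nonconvex loss that flattens on misclassified instances. The resulting objective is then minimized by a local method, so robustness of its global minimizer says little about the classifier that is computed.

Feng, Yang, Huang, Mehrkanoon, and Suykens (2016) encountered this difficulty. They built robust support vector classifiers (RSVC) from smooth one-sided losses and solved them by iterative reweighting. They explained robustness through the weights and noted that multiple local optima obstruct a quantitative statement. We study the underlying question: for which losses does local search provably tolerate label noise?

**1.1 Robust Losses for Classification.** Long and Servedio (2010) showed that random label flips defeat convex potential boosters. Nonconvex alternatives include $\psi$-learning (Shen, Tseng, Zhang, & Wong, 2003), the truncated hinge loss (Wu & Liu, 2007), and the Savage loss (Masnadi-Shirazi & Vasconcelos, 2009). Symmetric losses such as the sigmoid have noise-tolerant global minimizers (Ghosh, Manwani, & Sastry, 2015). Guarantees for stationary points are known for well-specified models (Mei, Bai, & Montanari, 2018) and for structured input distributions (Diakonikolas, Kontonis, Tzamos, & Zarifis, 2020).

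**1.2 Learning under Massart Noise.** For arbitrary input distributions, Diakonikolas, Gouleakis, and Tzamos (2019) gave the first efficient learner of halfspaces with error $\eta+\varepsilon$. They also proved that minimizing one convex margin loss cannot achieve this. Statistical query lower bounds indicate that $\eta$ is the appropriate target (Nasser & Tiegel, 2022). Chen, Koehler, Moitra, and Yau (2020) gave a proper learner. Chandrasekaran, Kontonis, Stavropoulos, and Tian (2024) and Diakonikolas and Zarifis (2024) reached sample complexity $\tilde O(\gamma^{-2}\varepsilon^{-2})$ by weighting each instance inversely to its current margin.

These results exclude convex losses and exhibit one successful weighting. To our knowledge, no condition on general nonconvex losses was known to be necessary, and no bounded loss was known to suffice for gradient descent.

**1.3 Our Approach and Contributions.** Our positive results bound the classification error by the objective and its gradient. Our negative results construct planar problems on which the gradient of the population objective traps local search.

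- We give a bounded analytic loss, depending only on $\eta$ and $\varepsilon$, with which gradient descent from the origin learns under Massart noise in polynomial time (theorem 1).
- For a fixed loss satisfying a shape assumption, we identify the two properties that decide whether descent from the origin has a guarantee at every margin (theorem 2). The critical noise rate itself is left open.
- We prove that only logarithmic losses can make all local minimizers noise tolerant (theorem 3). This needs no shape assumption, and the loss and penalty may be tuned to $\eta$ and $\gamma$.
- For each fixed scale parameter and a small enough margin, we show that random flips defeat the RSVC algorithm at every regularization level (proposition 3).

Section 2 introduces the losses and the noise model. Section 3 states the main results, and section 4 analyzes the algorithms. Section 5 concludes, and the appendix contains two of the proofs.

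## 2 Smooth Losses and Noisy Large Margin Problems

**2.1 A Family of Classification Losses.** A loss assigns the cost $\phi(yf(x))$ to an instance $(x,y)$, where $y\in\{-1,+1\}$. We write $g=-\phi'$. All losses in this letter satisfy the following assumption.

**Assumption 1.** The function $\phi:\mathbb R\to\mathbb R$ is continuously differentiable, $g\ge0$, $g(0)>0$, and $g$ is bounded on $[0,\infty)$.

The next assumption is used only where stated. It holds for all convex losses satisfying assumption 1 and for the sigmoid loss.

**Assumption 2.** On $[0,\infty)$, the function $g$ is nonincreasing, $g(t)\le g(-t)$, and $t\mapsto g(-t)$ is unimodal or monotone.

**Definition 1.** *For $t>0$, let $\Phi_+(t)=\phi(0)-\phi(t)$ and $\Phi_-(t)=\phi(-t)-\phi(0)$. The critical rate and the level of $\phi$ are*

$$
\eta^\star=\max\{\nu:(1-\nu)g(t)\ge\nu g(-t)\text{ for all }t\ge0\},\qquad
\tau=\limsup_{t\to\infty}\frac{\Phi_+(t)}{\Phi_+(t)+\Phi_-(t)}.
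$$

*The loss grows slowly if $\liminf_{t\to\infty}\Phi_+(Kt)/\Phi_+(t)=1$ for every $K>1$.*

Bounded and logarithmic losses grow slowly. Under assumption 2, we have $\eta^\star\le\tau\le1/2$.

**Example 1.** The losses of Feng et al. (2016) are

$$
\sigma^2\big(1-e^{-(1-t)_+^2/\sigma^2}\big)\quad\text{and}\quad\sigma^2\log\big(1+(1-t)_+^2/\sigma^2\big).
$$

Both have $g(t)=(1-t)_+\psi((1-t)_+)$ with $\psi$ positive, continuous, and nonincreasing. Since $g(1)=0<g(-1)$, their critical rate is zero.

**Example 2.** For $\varepsilon>0$ with $\eta+\varepsilon\le1/2$, the *tilted sigmoid* is

$$
\phi(t)=\int_t^\infty g(u)\,du,\qquad g(t)=\frac{1-(1-2\eta-2\varepsilon)\tanh(t/\varepsilon)}{2\cosh^2t}.
$$

Here $g(t)+g(-t)=\cosh^{-2}t$, so $\phi$ decreases from $1$ to $0$. Also $g\le1$ and $|g'|\le1/\varepsilon$. Since $\int_0^\infty(1-\tanh(t/\varepsilon))\,dt=\varepsilon\log2$, we have $\phi(0)\le\eta+2\varepsilon$.

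**Example 3.** For $0<\tau<1/2$, the *tilted logarithmic loss* has $g(t)=r(t)/(1+|t|)$. Here $r=1-\tau$ on $(-\infty,-1]$, $r=\tau$ on $[1,\infty)$, and $r$ is affine in between.

**2.2 Formulation of the Learning Problem.** Let $\mathcal H$ be the separable reproducing kernel Hilbert space of a measurable kernel with $\mathcal K(x,x)\le1$. Thus $|f(x)|\le\|f\|$ for $f\in\mathcal H$. Throughout, $0<\eta<1/2$ and $0<\gamma\le1$.

**Definition 2.** *A distribution of $(x,y)$ is an $(\eta,\gamma)$-problem if some $h\in\mathcal H$ with $\|h\|\le1$ satisfies, almost surely,*

$$
|h(x)|\ge\gamma,\qquad\nu(x):=\Pr(y\ne\operatorname{sgn}h(x)\mid x)\le\eta.
$$

*The problem is planar if $x$ lies in the unit disc of $\mathbb R^2$ and the kernel is linear.*

The error, the risk, and the objective are

$$
\mathcal R(f)=\Pr(yf(x)\le0),\qquad\mathcal E(f)=\mathbb E\,\phi(yf(x)),\qquad J(f)=\mathcal E(f)+\lambda\|f\|^2,
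$$

where $\lambda>0$. A subscript $\mathbf z$ denotes the empirical version on $m$ independent observations. There is no separate offset unless one is mentioned.

In our planar constructions, all clean labels are $+1$. Mixing $(x,y)$ equally with $(-x,-y)$ balances the classes and changes neither $J$ nor $\mathcal R$.

**2.3 Connection between the Gradient and the Error.** The rate at which the risk decreases in the direction $h$ is $D(f)=\mathbb E[g(yf(x))\,yh(x)]$. For $f\in\mathcal H$,

$$
D(f)=2\lambda\langle f,h\rangle-\langle\nabla J(f),h\rangle\le2\lambda\|f\|+\|\nabla J(f)\|.\tag{2.1}
$$

**Lemma 1.** *Suppose that $\eta_0>\eta$ and $g(t)\ge\eta_0(g(t)+g(-t))$ for all real $t$. On every $(\eta,\gamma)$-problem, every bounded measurable $f$ satisfies*

$$
\mathbb E\,g(yf(x))\le\frac{D(f)}{\gamma(\eta_0-\eta)}.
$$

**Proof.** Fix $x$, and put $t=f(x)\operatorname{sgn}h(x)$ and $W=g(t)+g(-t)$. Then

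$$
\mathbb E[g(yf(x))\,yh(x)\mid x]=|h(x)|\,(g(t)-\nu(x)W)\ge\gamma(\eta_0-\eta)W.
$$

The claim follows because $W\ge g(yf(x))$ for both labels. ∎

**Proposition 1.** *For the tilted sigmoid, on every $(\eta,\gamma)$-problem, every bounded measurable $f$ satisfies*

$$
\mathcal R(f)\le\mathcal E(f)+\frac{2}{\varepsilon\gamma}D(f).\tag{2.2}
$$

**Proof.** For $t\le0$, we have $1-\phi(t)\le1-\tanh|t|\le\cosh^{-2}t\le2g(t)$. Hence $\mathbf 1\{t\le0\}\le\phi(t)+2g(t)$ for all $t$. Take expectations and apply lemma 1 with $\eta_0=\eta+\varepsilon$. ∎

Thus a small gradient forces most instances onto the flat parts of the loss, where the risk measures the error. The tilt makes the risk at the origin close to $\eta$, and descent keeps it below that value. Tilting by the noise rate goes back to Bylander (1994). The derivative of a convex loss serves as a proxy for the error in, for example, Frei, Cao, and Gu (2021).

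## 3 Noise Tolerance of the Computed Classifiers

**3.1 Generalization Ability of a Bounded Loss.** Inequality 2.2 gives a finite-sample guarantee, proved in section A.1.

**Theorem 1.** *Use the tilted sigmoid with $\lambda=\varepsilon^4\gamma^2$ on an $(\eta,\gamma)$-problem. Let $0<\delta<1$ and $m\ge100\,\varepsilon^{-10}\gamma^{-4}\log(2/\delta)$. With probability at least $1-\delta$, every $f\in\mathcal H$ with*

$$
J_{\mathbf z}(f)\le J_{\mathbf z}(0),\qquad\|\nabla J_{\mathbf z}(f)\|\le\sqrt\lambda\tag{3.1}
$$

*satisfies $\mathcal R(f)\le\eta+10\varepsilon$. Gradient descent from the origin with step size $\varepsilon/2$ finds such an $f$ within $4\varepsilon^{-5}\gamma^{-2}$ iterations.*

The sample size is larger than that of the specialized algorithms in section 1.2. What the theorem adds is that one bounded loss and ordinary descent suffice.

**3.2 Robustness of Descent from the Origin.** We next fix an arbitrary loss. We say that *descent fails on mass $\pi$* for a problem if the following holds. For every $\lambda>0$ and every sufficiently small constant step size, depending on $\lambda$, all gradient descent iterates for $J$ after the starting point $0$ disagree with the Bayes rule on inputs of probability at least $\pi$. Neither tuning $\lambda$ nor stopping early then helps.

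**Theorem 2.** *Fix $\phi$, $\eta$, and $0<\delta<1$.*

1. *Suppose that assumption 2 holds, $\eta<\eta^\star$, and $\phi$ grows slowly. For every $\gamma$, there are $\lambda,\zeta>0$ such that on every $(\eta,\gamma)$-problem, $J(f)\le J(0)$ and $\|\nabla J(f)\|\le\zeta$ imply $\mathcal R(f)\le\tau+\delta$.*
2. *Suppose that $\eta>\eta^\star$. For all small $\gamma$, descent fails on mass $1-\delta$ for a planar $(\eta,\gamma)$-problem with three inputs, each flipped with probability exactly $\eta$.*
3. *Suppose that assumption 2 holds, $\eta^\star>0$, and $\phi$ does not grow slowly. For all small $\gamma$, descent fails on mass $1-\delta$ for a noise-free planar problem of margin $\gamma$.*
4. *Under the hypotheses of part 1, for all small $\gamma$, descent fails on mass $\eta^\star-\delta$ for a noise-free planar problem of margin $\gamma$.*

Under assumption 2, parts 1 to 3 cover every case with $\eta\ne\eta^\star$. Every convex loss falls under part 2 or 3, since $\eta^\star>0$ forces $\Phi_+$ to grow linearly. The Savage loss and both losses of example 1 fall under part 2 at every positive noise rate. The sigmoid has $\eta^\star=\tau=1/2$, so part 4 shows that it can be arbitrarily close to chance even without noise.

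We prove part 1 here and the other parts in section 4.2.

**Proof of part 1.** Fix $0<d<1$ and $K>1$. Choose $t$ with

$$
\Phi_+(Kt)\le(1+d)\Phi_+(t),\qquad\frac{\Phi_+(t)}{\Phi_+(t)+\Phi_-(t)}\le\tau+d.
$$

Put $T=Kt$, $\lambda=\Phi_+(T)/T^2$, and $\zeta=\lambda T$. If $J(f)\le J(0)$, then $\lambda\|f\|^2\le\Phi_+(\|f\|)$. Since $\Phi_+$ is concave, $\Phi_+(r)/r^2$ is strictly decreasing, and so $\|f\|\le T$. Equation 2.1 gives

$$
D(f)\le3\lambda T\le\frac{6\Phi_+(t)}{Kt}.
$$

Choose $A\in(0,t)$ with $\Phi_-(A)=(1-d)\Phi_-(t)$. By the mean value theorem, $g(-A')\ge d\Phi_-(t)/t\ge d\Phi_+(t)/t$ for some $A'\in(A,t)$. Also $g(0)\ge\Phi_+(t)/t$. Unimodality therefore gives $g\ge d\Phi_+(t)/t$ on $[-A,0]$. For $u\le T$, it follows that

$$
\mathbf 1\{u\le0\}\le\frac{\phi(u)-\phi(T)}{\phi(-A)-\phi(T)}+\frac{t\,g(u)}{d\,\Phi_+(t)}.
$$

Set $u=yf(x)$ and take expectations. Using $\mathcal E(f)\le\phi(0)$ and lemma 1 with $\eta_0=\eta^\star$, we obtain

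$$
\mathcal R(f)\le\frac{1+d}{1-d}(\tau+d)+\frac{6}{Kd\gamma(\eta^\star-\eta)}.
$$

Take $d$ small and then $K$ large. ∎

**3.3 Robustness of All Local Minimizers.** The preceding guarantees depend on the starting point. If every local minimizer is required to be accurate, very little freedom remains in the loss.

**Theorem 3.** *Let $0<e<1$ and*

$$
\Theta>\Theta_0:=\frac{e(1-\eta)}{\eta(1-e)}.
$$

*There is $c=c(\eta,e,\Theta)>0$ with the following property. Let $\phi$ satisfy assumption 1, and let $\gamma$ and $\lambda$ be arbitrary. Suppose that every local minimizer of $J$ has error at most $e$ on every planar $(\eta,\gamma)$-problem. Then there are $t_0,H>0$ such that*

$$
1\le\frac{\phi(t)-\phi(t')}{\eta H\log(t'/t)}\le\Theta,\qquad
1\le\frac{\phi(-t')-\phi(-t)}{(1-\eta)H\log(t'/t)}\le\Theta\tag{3.2}
$$

*whenever $t_0\le t$ and $2t\le t'\le ct_0/\gamma$.*

The proof is in section A.2. Because $c$ does not depend on $\phi$, $\lambda$, or $\gamma$, the theorem has three consequences for small margins.

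First, no pair $(\phi,\lambda)$ guarantees an error $e<\eta$ at all local minimizers. In that case we could take $\Theta<1$, which makes equation 3.2 impossible.

Second, as $e\downarrow\eta$, we may let $\Theta\downarrow1$. On the stated range, the increments of a nearly optimal loss are therefore those of

$$
-\eta H\log t\quad(t>0),\qquad(1-\eta)H\log|t|\quad(t<0).
$$

Third, convex losses and those of example 1 have local minimizers with error arbitrarily close to one, even when tuned to $\eta$ and $\gamma$. For a convex loss, $(\phi(-2t)-\phi(-t))/t$ is nondecreasing, which contradicts equation 3.2 on a long range. In example 1, the range would have to lie in $(0,2]$, because $\phi$ is constant on $[1,\infty)$. For $t\le t'\le1/4$, however, monotonicity of $\psi$ gives

$$
\phi(t')-\phi(2t')\ge\frac{t'}{2t}\big(\phi(t)-\phi(2t)\big),
$$

which is again a contradiction.

A logarithmic loss does work. The next statement is essentially the inverse margin certificate of Chandrasekaran et al. (2024; see also Diakonikolas & Zarifis, 2024), written for a smooth loss.

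**Proposition 2.** *Use example 3 with $\eta<\tau<1/2$, and put $A=1+2/(\tau-\eta)$. On every $(\eta,\gamma)$-problem, every stationary point of $J$ has error at most $\tau+\lambda A^2/(2\gamma^2)$.*

**Proof.** Let $k=Ah/\gamma$. At a stationary point,

$$
\mathbb E[g(yf)\,y(k-f)]=2\lambda\langle f,k-f\rangle\le\lambda\|k\|^2/2.
$$

Fix $x$, and write $t=f(x)\operatorname{sgn}h(x)$, $u=|k(x)|\ge A$, and $\nu=\nu(x)$. The conditional expectation of the integrand is $(r(t)-\nu)(u-t)/(1+|t|)$. This is at least $\nu-\tau$ for $t\ge1$ and at least $1-\nu-\tau$ for $t\le-1$. For $|t|<1$, it is at least $(\tau-\eta)(A-1)/2=1$. In each case, it is at least the conditional error minus $\tau$. ∎

For this loss, the ratio of the two quotients in equation 3.2 tends to $\tau(1-\eta)/(\eta(1-\tau))$ as $t\to\infty$. A long range satisfying equation 3.2 must reach large $t$, since $g(0)>0$. Letting $\tau\uparrow e$ shows that the threshold $\Theta_0$ is sharp for $\eta<e\le1/2$.

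## 4 Computational Algorithms and Convergence Analysis

**4.1 Gradient Descent for the Tilted Sigmoid.** The algorithm of theorem 1 starts at $f_0=0$ and iterates

$$
f_{k+1}=(1-\varepsilon\lambda)f_k+\frac{\varepsilon}{2m}\sum_{i=1}^m g(y_if_k(x_i))\,y_i\,\mathcal K(x_i,\cdot).
$$

The gradient of $J_{\mathbf z}$ is Lipschitz with constant $1/\varepsilon+2\lambda\le2/\varepsilon$. Each step therefore lowers $J_{\mathbf z}$ by at least $(\varepsilon/4)\|\nabla J_{\mathbf z}(f_k)\|^2$. Since $J_{\mathbf z}\ge0$ and $J_{\mathbf z}(0)\le1$, condition 3.1 holds within $4/(\varepsilon\lambda)$ steps.

**4.2 Regions That Trap Gradient Descent.** We write a planar classifier as $w=(a,s)$. The first lemma adapts the three-point geometry of Long and Servedio (2010) to fields that need not come from a convex function.

**Lemma 2.** *Fix $t_0,c,C>0$ and $0<\delta<1$. For all small $v>0$, and then all small $\gamma$, the following holds. Put*

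$$
x_0=(1,0),\quad x_1=(\gamma,1/2),\quad x_2=(\gamma,-v),\quad\pi_0=\pi_1=\delta/2,\quad\pi_2=1-\delta.
$$

*Let $F_0,F_1,F_2$ be continuous, with $|F_i|\le C$ on $[-t_0,2t_0]$ and $F_i\ge c$ on $[-c,c]$. Suppose that $F_0,F_1\le-c$ on $[t_0,t_0+c]$. For every $\lambda\ge0$, the field*

$$
V(w)=\sum_i\pi_iF_i(\langle w,x_i\rangle)x_i-2\lambda w
$$

*points strictly inward on each side of*

$$
Q=\{(a,s):0\le a\le t_0,\ 2\gamma a/v\le s\le2t_0\}.
$$

*Every interior point of $Q$ satisfies $\langle w,x_2\rangle<0$.*

**Proof.** Take $v\le1/2$ with $2vt_0\le c$ and $vC\le\delta c/8$. On $Q$, the margins of $x_0$ and $x_1$ lie in $[0,2t_0]$, and that of $x_2$ lies in $[-2vt_0,-vs/2]$. Write $V=(V_a,V_s)$. For small $\gamma$, the four sides behave as follows.

- If $a=0$, then $V_a\ge\delta c/2-\gamma C>0$.
- If $a=t_0$, then $V_a\le-\delta c/2+\gamma C<0$.
- If $s=2t_0$, then $F_1\le-c$ and $F_2\ge c$ at the current margins, so $V_s<0$.
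- If $s=2\gamma a/v$, the margin of $x_1$ lies in $[0,c]$. The penalty cancels in $V_s-2\gamma V_a/v$, which is at least $\delta c/4-vC-2\gamma C/v>0$. ∎

**Proof of theorem 2, part 2.** Let $F(t)=(1-\eta)g(t)-\eta g(-t)$. Then $F(0)>0$, and $F(t_0)<0$ for some $t_0>0$. Apply lemma 2 with every $F_i=F$, and flip each label with probability $\eta$. Then $V=-\nabla J$ and $0\in Q$. By compactness, $w\mapsto w+\theta V(w)$ maps $Q$ into its interior for all small $\theta>0$. ∎

**Lemma 3.** *Let $0<v\le2$, $0<d\le1/2$, and $0<\pi<1$. Suppose that*

$$
\pi v\,g(-b)\le(1-d)(1-\pi)\,g(p)\quad\text{whenever }p\ge0\text{ and }|b-vp|\le dvp.\tag{4.1}
$$

*Then, for all small $\gamma$, descent fails on mass $\pi$ for a noise-free planar problem of margin $\gamma$.*

**Proof.** Put mass $1-\pi$ at $(\gamma,1/4)$ and mass $\pi$ at $(\gamma,-v/4)$. In the cone $0\le a\le s$, the margins are $p=s/4+\gamma a$ and $-b=-vs/4+\gamma a$. For small $\gamma$, we have $|b-vp|\le4\gamma(1+v)p\le dvp$.

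By equation 4.1, the second coordinate of $-\nabla\mathcal E(w)$ is at least $d(1-\pi)g(p)/4$. The first lies between $0$ and $\gamma(1+1/v)(1-\pi)g(p)$. Thus $-\nabla\mathcal E(w)$ belongs to the cone for small $\gamma$, and it is nonzero at $w=0$.

For $\theta<1/(2\lambda)$, the update $(1-2\lambda\theta)w-\theta\nabla\mathcal E(w)$ is therefore a nonzero point of the cone. At such a point, $b>0$. ∎

**Proof of theorem 2, part 3.** For some $K>1$, the ratio $\Phi_+(Kt)/\Phi_+(t)$ is bounded away from one for large $t$. Hence $\Phi_+$ is unbounded, and $g>0$ on $[0,\infty)$. The ratio is continuous, exceeds one, and tends to $K$ at zero, so it is bounded away from one on $(0,\infty)$. Iterating gives a $K_0$ with $\Phi_+(K_0t)\ge2\Phi_+(t)$ for all $t>0$.

Concavity now yields $\Phi_+(p)\le\Phi_+(K_0p)-\Phi_+(p)\le K_0\,p\,g(p)$. If $b\le K_0^{-n}p$, then

$$
\eta^\star b\,g(-b)\le b\,g(b)\le\Phi_+(b)\le2^{-n}K_0\,p\,g(p).
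$$

Take $d=1/2$ and $v=K_0^{-n}/2$. For the pairs in equation 4.1, we obtain $v\,g(-b)\le2^{1-n}K_0\,g(p)/\eta^\star$, with $p=0$ covered by continuity. For large $n$, lemma 3 applies with $\pi=1-\delta$. ∎

**Proof of theorem 2, part 4.** We may assume $\delta<\eta^\star$. Slow growth gives $g(t)\to0$ as $t\to\infty$, and hence $g(-t)\le g(t)/\eta^\star\to0$. Thus $g(-t)$ is at least $g(0)$ up to a finite mode and is nonincreasing afterward.

Take $v=1/(1-d)$, so that the pairs in equation 4.1 satisfy $p\le b\le(1+d)p/(1-d)$. Use uniform continuity up to the mode and monotonicity beyond it. As $d\to0$, we get, uniformly in $p$,

$$
g(-b)\le(1+o(1))\,g(-p)\le(1+o(1))\frac{1-\eta^\star}{\eta^\star}\,g(p).
$$

For small $d$, lemma 3 applies with $\pi=\eta^\star-\delta$. ∎

**4.3 The Iteratively Reweighted Algorithm.** At the population level, the RSVC algorithm computes

$$
f_{k+1}=\operatorname*{argmin}_f\ \tfrac12\,\mathbb E\big[\psi((1-yf_k(x))_+)\,(1-yf(x))_+^2\big]+\lambda\|f\|^2.\tag{4.2}
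$$

Although its steps can be long, it cannot leave the region of lemma 2.

**Proposition 3.** *Fix a loss from example 1, including its scale $\sigma$, and fix $\eta$ and $0<\delta<1$. For all small $\gamma$, there is a planar $(\eta,\gamma)$-problem with uniform flip rate $\eta$ that has the following property. For every $\lambda>0$, iteration 4.2, started at zero or at the squared hinge solution, disagrees with the Bayes rule on mass at least $1-\delta$ after every step.*

**Proof.** Use the problem of lemma 2 with $t_0=1$. Suppose that the current iterate lies in $Q$, and let $u_i$ be its margin at $x_i$. The negative gradient of the next subproblem is the field $V$ with

$$
F_i(t)=(1-\eta)\psi((1-u_i)_+)(1-t)_+-\eta\psi((1+u_i)_+)(1+t)_+.
$$

For $i=0,1$, we have $u_i\in[0,2]$. Hence $F_i(t)\ge\psi(1)(1-2\eta-t)$ near zero, and $F_i(t)\le-2\eta\psi(3)$ for $t\ge1$. Since $|u_2|\le2v$, the function $F_2$ tends uniformly on $[-1,1]$ to $\psi(1)(1-2\eta-t)$ as $v\to0$. The hypotheses of lemma 2 thus hold with constants independent of the iterate and of small $v$.

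The minimizer of the subproblem over $Q$ is therefore interior. By strict convexity, it is the next iterate. The same argument with constant weights places the squared hinge solution in $Q$. ∎

The conclusion persists with the unpenalized offset of Feng et al. (2016). After the symmetrization of section 2.2, each subproblem is strictly convex and even in the offset, so the offset remains zero.

## 5 Conclusion

Flattening a loss on misclassified instances does not by itself make local search tolerate Massart noise. A fixed loss must also satisfy $(1-\eta)g(t)\ge\eta g(-t)$ at all positive margins, which the one-sided losses of RSVC do not. A suitably tilted bounded loss succeeds when descent starts at the origin. If all local minimizers must succeed, the loss has to be logarithmic over a long range of scales.

Theorem 2 leaves open the case $\eta=\eta^\star$ and the exact error between $\eta^\star$ and $\tau$. Theorem 3 concerns a loss and penalty chosen before the problem, and it does not cover selection from a family using data.

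## Appendix A

**A.1 Proof of Theorem 1.** We use the standard Rademacher bound, combined with the contraction lemma and the bound for kernel classes (Mohri, Rostamizadeh, & Talwalkar, 2018). If $\Gamma(x,y,t)$ is $L$-Lipschitz in $t$ and takes values in an interval of length $B$, then with probability at least $1-\delta/2$,

$$
\sup_{\|f\|\le r}\big(\mathbb E-\mathbb E_{\mathbf z}\big)\Gamma(x,y,f(x))\le\frac{2Lr}{\sqrt m}+B\sqrt{\frac{\log(2/\delta)}{2m}}.
$$

Apply this with $r=\lambda^{-1/2}$ to $\phi(yt)$ and to $g(yt)yh(x)$. In both cases, $L\le1/\varepsilon$ and $B\le2$. Our choice of $m$ makes both deviations at most $\varepsilon^2\gamma/2$.

If $f$ satisfies condition 3.1, then $\|f\|\le r$ and $\mathcal E_{\mathbf z}(f)\le\eta+2\varepsilon$. The empirical version of equation 2.1 gives $D_{\mathbf z}(f)\le3\varepsilon^2\gamma$. Proposition 1 yields

$$
\mathcal R(f)\le\eta+2\varepsilon+\varepsilon^2\gamma/2+7\varepsilon\le\eta+10\varepsilon.
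$$

The iteration bound was proved in section 4.1. ∎

**A.2 Proof of Theorem 3.** The proof compares two forces on a planar classifier $w=(a,s)$. A correctly classified point tends to increase $s$, and a large misclassified mass tends to decrease it. The coordinate $a$, which could correct the errors, is held small by the penalty or by a rare noisy point. If the first force can exceed the second, there is an inaccurate local minimizer.

For $t\ge0$, define

$$
G_+(t)=tg(t),\qquad G_-(t)=tg(-t),\qquad N(t)=\eta G_-(t)-(1-\eta)G_+(t).
$$

Choose $\alpha>0$ small in terms of $\eta,e,\Theta$, and put $L=\alpha^{-1/2}\ge2$. Then choose $\kappa\le\alpha^2$ small in terms of $\alpha$ and $\eta$, and put $c=\kappa/(4L)$. The assertion is empty if $\gamma>c/2$, so assume that $\gamma\le\kappa/(8L)$.

*Step 1: Choice of scale.* For $M>0$, let $T(M)=\sqrt{\alpha M/\lambda}$. Let $a(M)$ be the first $t\in(0,T(M)]$ with $N(t)=\alpha M$, or $T(M)$ if there is none. The function $a(M)$ is nondecreasing.

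Call $M$ *attained* if $G_+\ge M$ somewhere on

$$
I(M)=[\gamma a(M)/\kappa,\ T(M)].
$$

Small values are attained because $g(0)>0$. Large values are not, because $g$ is bounded on $[0,\infty)$. Fix an attained $M$ such that no $M'\ge2M$ is attained. Write $T=T(M)$, $a_1=a(M)$, and $a_2=a(2M)$, so that $a_1\le a_2\le\sqrt2T$. This choice gives

$$
G_+\le2M\text{ on }[\gamma a_2/\kappa,\sqrt2T],\qquad G_+(t)\le\lambda t^2/\alpha\text{ for }t\ge\sqrt2T,\tag{A.1}
$$

$$
N\le2\alpha M\text{ on }(0,a_2],\qquad G_-\le4M/\eta\text{ on }[\gamma a_2/\kappa,a_2].\tag{A.2}
$$

Let $p_*$ be the largest point of $I(M)$ with $G_+(p_*)\ge M$. Since $\gamma a_2/\kappa\le T$, continuity and equation A.1 show that $G_+\le2M$ on $[p_*,\sqrt2T]$.

Set $\pi_0=\alpha$ if $N(a_1)=\alpha M$, and $\pi_0=0$ otherwise. Put $\pi_2=e+\alpha$ and $\pi_1=1-\pi_0-\pi_2$. For small $\alpha$, we have $\pi_1\ge(1-e)/2\ge16\alpha$. Define

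$$
U(a)=\pi_0\big[(1-\eta)\phi(a)+\eta\phi(-a)\big]+\lambda a^2.
$$

Then $a_1U'(a_1)=\pi_0N(a_1)+2\lambda a_1^2$, and $a_1=T$ when $\pi_0=0$. In both cases,

$$
U'(a_1)\ge\alpha^2M/a_1.\tag{A.3}
$$

Since $g(0)>0$ and $\eta<1/2$, there is also $a_0\in(0,a_1]$ with $U'(-a_0)<0$.

*Step 2: Comparison of forces.* Let $I_0=[2\gamma a_2/\kappa,\ a_2/(2L)]$, whose endpoints have ratio $c/\gamma$. Fix $[b_1,b_2]\subset I_0$ with $b_2\ge2b_1$. Let $b$ have density $1/(b\log(b_2/b_1))$ on this interval, and put

$$
\bar G_+=\mathbb E\,G_+(b)=\frac{\phi(b_1)-\phi(b_2)}{\log(b_2/b_1)},\qquad
\bar G_-=\mathbb E\,G_-(b)=\frac{\phi(-b_2)-\phi(-b_1)}{\log(b_2/b_1)}.
$$

For $p,\rho>0$, write $S=\sqrt{\rho/(2\lambda)}$. We consider two types of pairs $(p,\rho)$.

- **Type A:** $\gamma a_1/\kappa\le p\le T/L$, $G_+(Lp)\le2M$, and $\rho=16\alpha M$. Put $\ell=L$ and $\xi=\gamma$.
- **Type B:** $p>T/L$, $\pi_1G_+(2p)<4\rho$, and $\alpha\le p/S\le1/2$. Put $\ell=2$ and $\xi=0$.

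We claim that every pair of either type satisfies

$$
\pi_2\bar G_-\ge\pi_1G_+(p)-\rho-\alpha M.\tag{A.4}
$$

Place mass $\pi_0$ at $(1,0)$, with flip rate $\eta$. Place mass $\pi_1$ at $(\xi,p/S)$ and mass $\pi_2$ at the random point $(4\gamma,-b/S)$, both without flips. Since $b\le T/L$, all second coordinates have absolute value at most $1/2$, and the points lie in the unit disc.

This is an $(\eta,\gamma)$-problem. For type A, the unit vector $(1,0)$ has margin at least $\gamma$. For type B, use $(\sqrt{1-\theta^2},\theta)$ with $\theta=\gamma S/p\le1/2$. Its margin at $(0,p/S)$ is $\gamma$. Its margin at $(4\gamma,-b/S)$ is at least $2\gamma-\gamma b/p\ge\gamma$.

Introduce linear coordinates $(a,u)$ by

$$
w=(a,Su'),\qquad u'=u-\xi a/p,
$$

and consider the rectangle $[-a_0,a_1]\times[1,\ell]$. The point of mass $\pi_1$ has margin exactly $up$. The random point has margin $-\beta$, where $\beta=u'b-4\gamma a$.

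On the rectangle, $|u'-u|\le\kappa$ and $|\beta/b-u|\le3\kappa$. Thus $\beta\in[b/2,2Lb]\subset[\gamma a_2/\kappa,a_2]$. In particular, the whole mass $\pi_2$ is misclassified, and equation A.2 gives $b\,g(-\beta)\le8M/\eta$.

The objective is

$$
J=U(a)+\pi_1\phi(up)+\pi_2\,\mathbb E\,\phi(-\beta)+\rho u'^2/2.
$$

With $P=\pi_2\,\mathbb E[b\,g(-\beta)]+\rho u'>0$, its derivatives are

$$
\partial_uJ=P-\frac{\pi_1G_+(up)}{u},\qquad
\partial_aJ=U'(a)-\frac{\xi}{p}P-4\gamma\pi_2\,\mathbb E\,g(-\beta).
$$

Suppose that equation A.4 is false. We examine the four sides.

- At $a=-a_0$, we have $\partial_aJ\le U'(-a_0)<0$.
- At $a=a_1$, we have $4\gamma\,\mathbb E\,g(-\beta)\le16\kappa M/(\eta a_1)$. The term $\xi P/p$ is zero for type B and at most $\kappa(8/\eta+32)M/a_1$ for type A. By equation A.3, $\partial_aJ>0$ for small $\kappa$.
- At $u=\ell$, type A gives $P\ge8M/L>\pi_1G_+(Lp)/L$. Type B gives $P\ge2\rho>\pi_1G_+(2p)/2$. Hence $\partial_uJ>0$.
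- At $u=1$, integration and equation A.2 give
$$
\mathbb E[b\,g(-\beta)]=\frac{\phi(-\beta(b_2))-\phi(-\beta(b_1))}{u'\log(b_2/b_1)}=\bar G_-+O(\kappa M/\eta),
$$
with an absolute implied constant. Also, $\rho|u'-1|$ is at most $16\alpha\kappa M$ for type A and zero for type B. For small $\kappa$, we get $P\le\pi_2\bar G_-+\rho+\alpha M<\pi_1G_+(p)$. Hence $\partial_uJ<0$.

The minimum of $J$ over the rectangle is therefore attained in its interior. This is a local minimizer with error at least $\pi_2>e$, contrary to the hypothesis. Equation A.4 follows.

*Step 3: A lower bound on $\bar G_-$.* We show that for small $\alpha$,

$$
\bar G_-\ge(1-e)M/32.\tag{A.5}
$$

If $p_*\le T/L$, then $(p_*,16\alpha M)$ is of type A. Equation A.4 gives $\pi_2\bar G_-\ge\pi_1M-17\alpha M$, which suffices.

Otherwise, put $q(t)=\pi_1G_+(t)/t^2$ and $q_0=q(p_*)\ge\pi_1\lambda/\alpha$. Step 1 shows that $q\le2\lambda/\alpha^2$ on $[p_*,\infty)$, and assumption 1 gives $q(t)\to0$ as $t\to\infty$. Since $\sum_{j\ge0}4^{-j-1}=1/3$, there is a first $j\ge0$ with

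$$
q(2^jp_*)-q(2^{j+1}p_*)\ge4^{-j-1}q_0.
$$

At $p=2^jp_*$, minimality of $j$ gives $q(p)\ge2q_0/3$. Set $\rho=\pi_1G_+(p)-q_0p_*^2/8$. Then

$$
\frac{\rho}{p^2}=q(p)-\frac{4^{-j}q_0}{8}>q(2p),\qquad\frac{q_0}{2}\le\frac{\rho}{p^2}\le\frac{2\lambda}{\alpha^2}.
$$

The first inequality says that $\pi_1G_+(2p)<4\rho$. The others give $\alpha^2\le(p/S)^2\le4\alpha/\pi_1\le1/4$. The pair is thus of type B, and equation A.4 yields

$$
\pi_2\bar G_-\ge q_0p_*^2/8-\alpha M\ge\pi_1M/8-\alpha M.
$$

This proves equation A.5.

*Step 4: The logarithmic shape.* Let $M_1=\max_{I_0}G_+$. By equation A.1, every $p\in I_0$ forms a pair of type A with $\rho=16\alpha M$. Applying equation A.4 at a maximizer and averaging the first bound in equation A.2 gives

$$
\pi_2\bar G_-\ge\pi_1M_1-17\alpha M,\qquad\eta\bar G_-\le(1-\eta)\bar G_++2\alpha M,\qquad\bar G_+\le M_1.
$$

By equation A.5, $\alpha M\le32\alpha\bar G_-/(1-e)$, so the terms in $\alpha M$ can be absorbed into $\bar G_-$. It follows that $M_1>0$ and that both $\bar G_+/\eta$ and $\bar G_-/(1-\eta)$ lie in

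$$
\left[(1-O(\alpha))\frac{M_1}{\eta\Theta_0},\ (1+O(\alpha))\frac{M_1}{\eta}\right].
$$

The implied constants depend only on $\eta$ and $e$. Let $H$ be the left endpoint, which does not depend on $b_1$ or $b_2$. For small $\alpha$, the right endpoint is at most $\Theta H$. This is equation 3.2 with $t_0=2\gamma a_2/\kappa$. ∎
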